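# Conjugate Steps in Hyperplane Projection Methods: Finite Termination and a Uniform Error Bound for GMRES on Monotone Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** A conjugate gradient projection method searches along one direction but moves along another, so its steps do not inherit the conjugacy built into its directions. We ask whether the freedom in the scaled three-term direction of Sabi'u, Aremu, Althobaiti and Shah can make the steps themselves conjugate. On every solvable linear system with a monotone matrix $A$, conjugacy determines the trial points in the Krylov spaces, and each resulting hyperplane separates the current iterate, at least weakly, from the solutions. A trial point solves the system after at most $\operatorname{rank}A$ iterations. A three-term recurrence suffices when $A$ is symmetric or shifted skew-symmetric. For unshifted secant vectors the trial points are the GMRES iterates. We prove that their error never exceeds $\sqrt3$ times the initial error, and that $\sqrt3$ cannot be replaced by $4/3$. As a consequence, GMRES converges in norm for every solvable equation with a bounded monotone operator on a real Hilbert space. A restarted version of the method converges for every solvable convex constrained equation whose map is continuous and monotone on $\mathbf R^n$. With a positive shift and full memory, it stops finitely if the map is affine and nonsingular near a solution.

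**Keywords:** monotone equations; projection technique; three-term CG method; finite termination; GMRES

**MSC:** 65H10; 65F10; 90C30

## 1. Introduction

We study the problem

$$F(x)=0,\qquad x\in\Omega, \tag{1}$$

where $\Omega\subseteq\mathbf R^n$ is closed and convex and $F:\mathbf R^n\to\mathbf R^n$ is continuous and monotone:

$$(F(x)-F(z))^T(x-z)\ge0,\qquad x,z\in\mathbf R^n. \tag{2}$$

Throughout, (1) is assumed to be solvable and arithmetic is exact.

Most matrix-free methods for (1) use the projection technique of Solodov and Svaiter [1]. Given an iterate $x_k$ and a trial point $m_k=x_k+\alpha_kd_k$, one computes

$$r_k=F(m_k),\qquad q_k=\frac{r_k^T(x_k-m_k)}{\|r_k\|^2},\qquad x_{k+1}=x_k-q_kr_k, \tag{3}$$

and then projects onto $\Omega$. If $q_k\ge0$, the hyperplane through $m_k$ with normal $r_k$ weakly separates $x_k$ from the solutions. Spectral and conjugate gradient (CG) choices of $d_k$ can be found in [2–5]. Anderson and quasi-Newton accelerations, with safeguards of their own, appear in [6,7].

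Write $F_k=F(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=F_{k+1}-F_k+\sigma s_k$. Sabi'u, Aremu, Althobaiti and Shah [8], building on [9,10], proposed the direction

$$d_{k+1}=-\gamma_{k+1}F_{k+1}+\beta_k\Big(s_k-\frac{F_{k+1}^Ts_k}{F_{k+1}^T\tilde p_k}\,\tilde p_k\Big), \tag{4}$$

in which the vector $\tilde p_k$ is arbitrary. They derive $\beta_k$ by matching the Newton direction. Before it is simplified, their formula [8, Eq. (10)] gives $y_k^Td_{k+1}=-s_k^TF_{k+1}$. Take a symmetric linear system with $\sigma=0$, unit step lengths and no constraint. The relation then reads $s_k^TF(m_{k+1})=0$. Thus consecutive steps are *orthogonal*, as in steepest descent, rather than conjugate.

Formula (4) leaves room for something better. If $F_{k+1}^Ts_k\ne0$, every descent direction $d$ has the form (4): take $\gamma_{k+1}=-F_{k+1}^Td/\|F_{k+1}\|^2$, $\beta_k=1$ and $\tilde p_k=s_k-d-\gamma_{k+1}F_{k+1}$. This suggests the following question.

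> Can the directions be chosen so that the steps actually taken are conjugate, $y_i^Ts_k=0$ for $i<k$, without ever violating the separation condition $q_k\ge0$?

We show that they can on every solvable monotone linear system (Theorem 1). The method then has the finite termination property of classical CG (Theorem 2). We know of no earlier CG projection method with this property. A Krylov solver could of course be run beside a projection method. The point here is that its iterates are themselves admissible trial points, and none has to be discarded. Bounding the directions leads to an error estimate for GMRES that does not depend on the monotone matrix (Theorem 3).

The recurrences we use are of the classical conjugate residual type [11,12], and for $\sigma=0$ they produce the GMRES iterates [13]. A nonlinear version of such recurrences is studied in [14]. For $\sigma>0$ our residuals are collinear with those of GMRES for a shifted matrix, a device due to Frommer and Glässner [15]. The matrices for which we obtain a short recurrence are those familiar from the Faber–Manteuffel theorem [16].

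The closest earlier estimates concern *symmetric* positive definite matrices. There the minimal residual iterates have decreasing errors [17,18], and their hyperplanes separate the *initial* point from the solution [19]. Theorem 1 separates the current iterate, after all earlier projections, and needs no symmetry. For nonsymmetric monotone matrices, Kato's inequality [20] bounds the first GMRES step. For later steps we know of no earlier error bound that is independent of the matrix.

Section 2 derives the method. Section 3 analyses its termination and global convergence. Section 4 gives examples and two applications, and Section 5 concludes.

## 2. The Conjugate-Step Projection Method

First let $F(x)=Ax-b$, where $v^TAv\ge0$ for all $v$ and $b$ lies in the range of $A$. We call $A$ *positive definite* if $v^TAv>0$ for $v\ne0$; symmetry is not implied. Fix $\sigma\ge0$ and a point $x_0$ with $r_0=F(x_0)\ne0$. Put

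$$A_\sigma=A+\sigma I,\qquad K_0=\{0\},\qquad K_k=\operatorname{span}\{r_0,Ar_0,\dots,A^{k-1}r_0\}.$$

Let $\nu\le\operatorname{rank}A$ be the largest dimension of these spaces. Let $x^*$ be the solution of $Ax=b$ nearest to $x_0$, and put $e=x_0-x^*$. The pseudoinverse of $A$ is denoted by $A^+$.

By (3), each step $s_k$ is a multiple of $r_k$, and $y_i=A_\sigma s_i$. If $s_0,\dots,s_{k-1}$ span $K_k$, conjugacy therefore asks for a trial point with

$$m_k\in x_0+K_k,\qquad r_k=F(m_k)\perp A_\sigma K_k. \tag{5}$$

In particular $m_0=x_0$ and $q_0=0$. For $\sigma=0$, condition (5) says that $m_k$ minimizes $\|F\|$ on $x_0+K_k$, which defines GMRES.

The formal limit $\sigma=\infty$ is the orthogonality condition $r_k\perp K_k$. It gives $q_k=0$, so the iterates would never move. Orthogonality is thus the degenerate end of the family (5).

The following algorithm computes the points (5) from values of $F$ alone, and so makes sense for nonlinear maps. When $q_k=0$, it takes its secant pair from a probe along $-r_k$.

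**Algorithm 1** Conjugate-step projection method (CSP)

**Step 0** Choose $\sigma\ge0$, $\zeta>0$, $\lambda\in(0,1)$, $\tau>0$, a memory $\ell\ge1$ and $z_0\in\Omega$. Set $j=0$.

**Step 1** Start a cycle with $k=0$ and $x_0=m_0=z_j$.

**Step 2** Compute $r_k=F(m_k)$. If $r_k=0$ and $m_k\in\Omega$, stop. Otherwise, if $r_k=0$, or $k=n$, or $r_k^T(x_k-m_k)<0$, go to Step 5.

**Step 3** Compute $q_k$ and $x_{k+1}$ from (3). Set $s_k=-q_kr_k$ if $q_k>0$, and $s_k=-r_k$ if $q_k=0$. Put
$$y_k=F(x_k+s_k)-F(x_k)+\sigma s_k .$$

**Step 4** Set $(p_k,h_k)=(s_k,\,y_k-\sigma s_k)$. For $i=\max\{0,k-\ell\},\dots,k-1$ in turn, subtract $\frac{y_i^Th_k}{y_i^Th_i}(p_i,h_i)$ from $(p_k,h_k)$. If $y_k^Th_k=0$, go to Step 5. Otherwise set
$$m_{k+1}=m_k+\theta_kp_k,\qquad \theta_k=-\frac{y_k^Tr_k}{y_k^Th_k}, \tag{6}$$
increase $k$ by one and go to Step 2.

**Step 5** Let $u_j$ be the projection onto $\Omega$ of the last iterate computed in the cycle. If $F(u_j)=0$, stop. Let $\alpha_j$ be the largest of $\zeta,\zeta\lambda,\zeta\lambda^2,\dots$ such that $w_j=u_j-\alpha_jF(u_j)$ satisfies
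$$F(w_j)^TF(u_j)>\tau\alpha_j\|F(w_j)\|\,\|F(u_j)\|^2. \tag{7}$$
Apply (3) to the iterate $u_j$ and the trial point $w_j$, and project the result onto $\Omega$ to obtain $z_{j+1}$. Increase $j$ by one and go to Step 1.

Each iteration of a cycle needs two new values of $F$. For $\ell=1$, $k\ge1$ and $q_k>0$, the directions $d_k=m_k-x_k$ obey the three-term recurrence

$$d_{k+1}=d_k-s_k+\theta_kp_k,\qquad p_k=s_k-\frac{y_{k-1}^T(y_k-\sigma s_k)}{y_{k-1}^Th_{k-1}}\,p_{k-1}. \tag{8}$$

The framework differs from that of [8] in two ways. The line search and the projection onto $\Omega$ are applied once per cycle, and within a cycle only the sign of $q_k$ is tested. Remark 2 compares this test with the line search.

## 3. Analysis of the Termination and the Global Convergence

Lemmas 1 and 3 and Theorems 1–3 concern the linear setting of Section 2.

**Lemma 1.** *For $0\le k\le\nu$, condition (5) has a unique solution, and $m_\nu=x^*$. For $k<\nu$ we have $r_k\ne0$ and the orthogonal decomposition*

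$$K_{k+1}=\operatorname{span}\{r_k\}\oplus A_\sigma K_k. \tag{9}$$

**Proof.** If $Av=0$, then $v^T(A+A^T)v=0$. Hence $(A+A^T)v=0$ and $A^Tv=0$. So the kernel of $A$ is orthogonal to its range, and $A$ is injective on $K_\nu$. Consequently

$$(Av)^TA_\sigma v=\|Av\|^2+\sigma v^TAv>0,\qquad 0\ne v\in K_\nu. \tag{10}$$

Thus the square linear system (5) is nonsingular, and $A_\sigma$ is injective on $K_\nu$.

Since $AK_\nu=K_\nu$, the set $x_0+K_\nu$ contains a solution of $Ax=b$. This solution satisfies (5), and it equals $x^*$ because $K_\nu$ is orthogonal to the kernel.

For $k<\nu$, the space $K_{k+1}=\operatorname{span}\{r_0\}+AK_k$ has dimension $k+1$. Therefore $r_0\notin AK_k$ and $r_k\ne0$. Now (9) follows from (5) by counting dimensions. □

**Lemma 2** ([1]). *Let $F$ satisfy (2) and let $F(\bar x)=0$. If $r_k\ne0$ and $q_k\ge0$ in (3), then*

$$\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x\|^2-q_k^2\|r_k\|^2 .$$

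**Proof.** Monotonicity gives $r_k^T(x_k-\bar x)\ge r_k^T(x_k-m_k)=q_k\|r_k\|^2$. Insert this in the expansion of $\|x_k-q_kr_k-\bar x\|^2$. □

The next lemma drives the error bound. It combines monotonicity with the rank-one triangular part of the inverse of a Hessenberg matrix [21].

**Lemma 3.** *There is an orthonormal basis $v_0,\dots,v_{\nu-1}$ of $K_\nu$, with $v_j\in K_{j+1}$ and $v_j\perp K_j$, that has the following property. Write*

$$v_j=a_jr_0+Af_j,\quad f_j\in K_j,\qquad \varepsilon_j=v_j^Te .$$

*Then $a_j\ge0$, $\varepsilon_j\ge0$, and for all $i,j$,*

$$0\le-v_i^Tf_j\le2(\varepsilon_ia_j+\varepsilon_ja_i). \tag{11}$$

**Proof.** Take the Gram–Schmidt basis of the Krylov sequence. Since $r_0=Ae$, we have $v_j=A(a_je+f_j)$. By monotonicity, the matrix with entries

$$B_{ij}=v_i^T(a_je+f_j)=\varepsilon_ia_j+v_i^Tf_j$$

has a positive semidefinite symmetric part.

For $i\ge j$ we have $v_i^Tf_j=0$, so $B_{ij}=\varepsilon_ia_j$. In particular $a_i\varepsilon_i=B_{ii}\ge0$. Changing the sign of $v_i$ changes the signs of both factors, so both may be taken nonnegative. This proves (11) for $i\ge j$.

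For $i<j$, the $2\times2$ principal minors of $B+B^T$ give

$$|B_{ij}+B_{ji}|\le2\sqrt{a_i\varepsilon_ia_j\varepsilon_j}\le\varepsilon_ia_j+\varepsilon_ja_i .$$

Since $B_{ji}=\varepsilon_ja_i$, we also have

$$-v_i^Tf_j=\varepsilon_ia_j+\varepsilon_ja_i-(B_{ij}+B_{ji}).$$

The last two displays prove (11). □

**Theorem 1.** *Let $\sigma\ge0$, and let $m_k$ and $x_k$ be given by (5) and (3). For $1\le k<\nu$, put $g=m_k-m_{k-1}$ and $\delta_k=g^TAg/\|Ag\|^2$, with $\delta_k=0$ if $g=0$. Then*

$$q_k\ge\frac{\delta_k}{1+\sigma\delta_k}\ge0. \tag{12}$$

*If $\sigma=0$, then $q_k=\delta_k$. If $A$ is positive definite or symmetric, then $q_k>0$ and $F_k^Td_k<0$.*

**Proof.** By induction $x_k\in x_0+K_k$. The vector $x_k-m_{k-1}$ lies in $K_k$, and by (3) it is orthogonal to $r_{k-1}$. By (9) it belongs to $A_\sigma K_{k-1}$, so it is also orthogonal to $r_k$. Therefore

$$q_k\|r_k\|^2=r_k^T(x_k-m_{k-1})-r_k^Tg=-r_k^Tg. \tag{13}$$

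If $g=0$, then $q_k=0$. Suppose that $g\ne0$, so that $Ag\ne0$. Using (9), write $g=-c\,r_{k-1}+w$ with $w\in A_\sigma K_{k-1}$. Put $\rho=\|r_{k-1}\|^2$ and $\phi=r_k^Tr_{k-1}$. Then

$$r_k^Tg=-c\phi,\qquad r_{k-1}^Tg=-c\rho .$$

From $Ag=r_k-r_{k-1}$ and $r_k\perp A_\sigma g$ we obtain

$$\|r_k\|^2=(1+\sigma c)\phi,\qquad g^TAg=c(\rho-\phi),\qquad \|Ag\|^2=\rho-\phi+\sigma c\phi. \tag{14}$$

If $c<0$, the second relation and monotonicity give $\phi\ge\rho>0$. The third then gives $\|Ag\|^2\le0$, which is impossible. Hence $c\ge0$, and the first relation shows that $\phi>0$.

By (13) and (14),

$$q_k=\frac{c}{1+\sigma c},\qquad g^TAg\le c\|Ag\|^2,$$

and the inequality is an equality when $\sigma=0$. This proves (12) and the assertion for $\sigma=0$.

Finally, let $A$ be positive definite or symmetric. Then $v^TAv>0$ for $0\ne v\in K_\nu$. If $r_k$ belonged to $K_k$, condition (5) would give $r_k^TA_\sigma r_k=0$, a contradiction. So $r_k\ne r_{k-1}$, $g\ne0$ and $\delta_k>0$. Moreover $F_k^Td_k=-q_k\|r_k\|^2-d_k^TAd_k<0$. □

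For $\sigma=0$, the projection step length is therefore exactly the short Barzilai–Borwein quotient of two consecutive GMRES iterates.

We now impose two conditions on the parameters of Algorithm 1:

- **(P)** $\sigma>0$, or $A$ is positive definite, or $A$ is symmetric.
- **(M)** $\ell\ge n$, or $A$ is symmetric, or $A+A^T$ is a multiple of $I$.

The choice $\sigma>0$, $\ell=n$ satisfies both for every monotone matrix.

**Theorem 2.** *Under (P) and (M), the first cycle of Algorithm 1 generates the points (5), and $y_i^Ts_k=0$ for $i<k<\nu$. It reaches $m_\nu=x^*$ after at most $2\nu+1$ evaluations of $F$. The algorithm stops there if $x^*\in\Omega$, in particular if $\Omega=\mathbf R^n$ or $A$ is nonsingular.*

*For every $\sigma\ge0$, the points (5) satisfy*

$$\|r_k\|\le\min_{z\in x_0+K_k}\|A_\sigma(z-x^*)\|\le(1+\sigma\|A^+\|)\,\eta_k,\qquad \eta_k:=\min_{z\in x_0+K_k}\|F(z)\|. \tag{15}$$

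*If $A$ is symmetric and $\kappa$ is the ratio of its extreme positive eigenvalues, then for $k\ge1$,*

$$\|r_k\|\le2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^k\|A_\sigma e\| .$$

**Proof.** Let $k<\nu$. Assume inductively that $m_0,\dots,m_k$ satisfy (5) and that $s_0,\dots,s_{i-1}$ span $K_i$ for $i\le k$. Assume also that, for $i<k$,

$$p_i\in K_{i+1},\qquad h_i=Ap_i\perp y_0,\dots,y_{i-1},\qquad y_i^Th_i\ne0 .$$

By Lemma 1 and Theorem 1, Step 2 does not end the cycle. Condition (P) gives $r_k^TA_\sigma r_k>0$, so $r_k\notin K_k$ by (5). Hence $s_0,\dots,s_k$ span $K_{k+1}$, and $y_0,\dots,y_k$ span $A_\sigma K_{k+1}$. Conjugacy of $s_k$ is condition (5).

With full memory, the loop in Step 4 produces $p_k\in s_k+K_k$ with $h_k=Ap_k\perp y_0,\dots,y_{k-1}$. In the other two cases of (M), $A^T$ is a polynomial of degree one in $A$. For $i\le k-2$ we then have $A^Ts_i\in K_k$, and

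$$y_i^TAs_k=s_k^TA_\sigma(A^Ts_i)=0 .$$

The full loop thus subtracts nothing before $i=k-1$, and truncating it has no effect.

If $y_k^Th_k=0$, then $Ap_k\perp A_\sigma K_{k+1}$. Since $0\ne p_k\in K_{k+1}$, this contradicts (10). So (6) is defined, and $F(m_{k+1})=r_k+\theta_kh_k$ is orthogonal to $y_0,\dots,y_k$. This is (5) for $k+1$, which completes the induction. The evaluations made are the $\nu+1$ values $r_k$ and the $\nu$ values $F(x_k+s_k)$.

For $z\in x_0+K_k$ we have $r_k\perp A_\sigma(m_k-z)$. Hence

$$r_k^TA_\sigma(z-x^*)=\|r_k\|^2+\sigma r_k^T(m_k-x^*)\ge\|r_k\|^2,$$

which gives the first inequality in (15). The second holds because $z-x^*$ lies in the range of $A$, so that $\|z-x^*\|\le\|A^+\|\|F(z)\|$. For the last assertion, take $z-x^*=R(A)e$, where $R$ is the Chebyshev polynomial of degree $k$ for the interval spanned by the positive eigenvalues, normalized by $R(0)=1$. □

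**Remark 1.** For a strictly monotone map, termination can only occur at a trial point. Indeed, let $x_k\in\Omega$ differ from the solution $\bar x$, and let $r_k\ne0$ and $q_k\ge0$. If $\bar x$ were the projection of $x_k-q_kr_k$ onto $\Omega$, then $\|x_k-\bar x\|^2\le q_kr_k^T(x_k-\bar x)$, so $\|x_k-\bar x\|\le q_k\|r_k\|$. But strict monotonicity gives $q_k\|r_k\|^2<r_k^T(x_k-\bar x)$, so $q_k\|r_k\|<\|x_k-\bar x\|$.

**Theorem 3.** *For every monotone matrix $A$, the following statements hold.*

*(a) The GMRES iterates, that is, the points (5) with $\sigma=0$, satisfy*

$$\|m_k-x^*\|\le\sqrt3\,\|x_0-x^*\|,\qquad 0\le k\le\nu. \tag{16}$$

*(b) For $k<\nu$, every $z\in x_0+K_k$ satisfies $\|z-x_0\|\le4\,\|F(z)\|\,\|e\|/\eta_k$.*

*(c) The directions satisfy $\|d_k\|\le C\|e\|$. Here $C=1+\sqrt3$ for $\sigma=0$, and $C=6+4\sigma\|A^+\|$ in general.*

**Proof.** The case $k=\nu$ is immediate from Lemmas 1 and 2 and Theorem 1, so let $k<\nu$. Use the basis of Lemma 3, and put $a=(a_0,\dots,a_k)$ and $\varepsilon=(\varepsilon_0,\dots,\varepsilon_k)$. For $z\in x_0+K_k$, write $F(z)=\sum_{j\le k}c_jv_j$. Then

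$$r_0+A(z-x_0)=(a^Tc)\,r_0+A\sum_jc_jf_j .$$

Since $r_0\notin AK_k$ and $A$ is injective on $K_k$, it follows that $a^Tc=1$ and $z-x_0=\sum_jc_jf_j$. Conversely, every $c$ with $a^Tc=1$ arises in this way. Hence $\eta_k=1/\|a\|$, and the minimum is attained at $c=a/\|a\|^2$.

The coordinates of $\xi=x_0-z\in K_k$ are

$$\xi_i=-\sum_jc_j\,v_i^Tf_j. \tag{17}$$

By (11), $|\xi_i|\le2\|c\|(\varepsilon_i\|a\|+a_i\|\varepsilon\|)$. Therefore $\|\xi\|\le4\|c\|\|a\|\|e\|$, which proves (b).

For (a), take $z=m_k$. Then $\hat a=a/\|a\|$ is the coordinate vector of $r_k/\|r_k\|$. Put

$$M_k=\hat a^T\varepsilon=\frac{r_k^Te}{\|r_k\|}\in[0,\|e\|].$$

The coefficients $c_j=a_j/\|a\|^2$ are now nonnegative, so (11) and (17) give

$$0\le\xi_i\le2\varepsilon_i+2\hat a_iM_k. \tag{18}$$

Monotonicity also gives

$$\hat a^T\xi=M_k-\frac{r_k^T(m_k-x^*)}{\|r_k\|}\le M_k .$$

Consequently,

$$\|m_k-x^*\|^2=\|e\|^2+\sum_i\xi_i(\xi_i-2\varepsilon_i)\le\|e\|^2+2M_k\,\hat a^T\xi\le\|e\|^2+2M_k^2\le3\|e\|^2 .$$

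For (c), Theorem 1 and Lemma 2 give $\|x_k-x^*\|\le\|e\|$. For $\sigma=0$, add (16). In general, (b) and (15) give $\|m_k-x_0\|\le4(1+\sigma\|A^+\|)\|e\|$, while $\|x_k-x_0\|\le2\|e\|$. □

**Remark 2.** For a unit step length, the line search of [8] reads $q_k\|r_k\|\ge\tau\|d_k\|^2$. If $A$ is positive definite or symmetric, there is $\mu>0$ with $v^TAv\ge\mu\|Av\|^2$ for all $v$. By Theorems 1 and 3, that line search accepts $m_k$, for $1\le k<\nu$, whenever

$$\|r_k\|\ge\tau(\sigma+1/\mu)\,C^2\|e\|^2 .$$

It can therefore reject a conjugate trial point only when the residual there is already quadratically small in the initial error.

We return to nonlinear maps. The next proof is the standard argument of [1], applied to Step 5.

**Theorem 4.** *Let $F$ be continuous and satisfy (2). For all admissible parameters, Algorithm 1 either stops at a solution of (1), or $\{z_j\}$ converges to one. The distance from the iterates to each solution of (1) never increases.*

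**Proof.** By continuity, (7) holds for all small step lengths, and it forces $F(w_j)\ne0$. Let $\bar x$ solve (1). Lemma 2, condition (7) and the nonexpansiveness of the projection onto $\Omega$ give

$$\|u_j-\bar x\|\le\|z_j-\bar x\|,\qquad \|z_{j+1}-\bar x\|^2\le\|u_j-\bar x\|^2-\tau^2\alpha_j^4\|F(u_j)\|^4. \tag{19}$$

If the algorithm does not stop, then $\{u_j\}$ is bounded and $\alpha_j\|F(u_j)\|\to0$.

Let a subsequence of $\{u_j\}$ converge to $u\in\Omega$, and suppose that $F(u)\ne0$. Along it $\alpha_j\to0$, so (7) eventually fails for the step length $\alpha_j/\lambda$. Passing to the limit gives $\|F(u)\|^2\le0$, a contradiction. Hence $u$ solves (1), and (19) with $\bar x=u$ shows that $z_j\to u$. □

**Theorem 5.** *In addition, let $F$ be differentiable at a solution $\bar x$ of (1), with a nonsingular Jacobian $A$ that satisfies (P) and (M).*

*(a) If $F$ is affine near $\bar x$, then from every starting point Algorithm 1 stops at $\bar x$ after finitely many evaluations.*

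*(b) If $A$ is positive definite and the algorithm does not stop, then the trial points $m_k^{(j)}$ of the $j$th cycle satisfy*

$$\min_k\|m_k^{(j)}-\bar x\|=o(\|z_j-\bar x\|).$$

**Proof.** The matrix $A$ is monotone by (2). The zero set of a continuous monotone map on $\mathbf R^n$ is convex, and $\bar x$ is isolated in it. So $\bar x$ is the only zero. Suppose that the algorithm does not stop. Then $z_j\to\bar x$ by Theorem 4.

(a) Run one cycle from $z_j$ on the linear model $A(x-\bar x)$. It evaluates the model only at points $x_k$, $m_k$ and $x_k-r_k$. By Lemma 2 and Theorem 3(c), these points lie within $C'\|z_j-\bar x\|$ of $\bar x$, where $C'$ depends only on $A$ and $\sigma$. For large $j$, they all lie where $F$ equals the model. The true cycle then coincides with the model cycle and stops by Theorem 2, a contradiction.

(b) Put $t_j=\|z_j-\bar x\|$ and $G_j(v)=F(\bar x+t_jv)/t_j$. Then $G_j\to A$ uniformly on bounded sets. The formulas of a cycle are invariant under this rescaling.

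Every subsequence has a further subsequence on which $(z_j-\bar x)/t_j$ converges to a unit vector $v$. Consider the cycle for the map $A$ started at $v$. By Theorems 1 and 2 it reaches $m_\nu=0$ for some $\nu\le n$. Along the way $r_k\ne0$ and $y_k^Th_k\ne0$ for $k<\nu$, and $q_k>0$ for $1\le k<\nu$.

These are open conditions, and $q_0=0$ in every cycle. By induction on $k$, the rescaled cycles eventually reach the index $\nu$, and their vectors converge to those of the linear cycle. Thus $\|m_\nu^{(j)}-\bar x\|/t_j\to0$ along the subsequence, which proves (b). □

## 4. Examples and Applications

The examples below are exact computations. No numerical experiments are reported.

### 4.1. Examples with Linear Equations

**Example 1.** Let $A=\operatorname{diag}(1,2,3)$, $r_0=(1,1,1)^T$ and $\sigma=0$. Then

$$r_1=\tfrac17(4,1,-2)^T,\qquad r_2=\tfrac1{19}(3,-3,1)^T,\qquad r_3=0 .$$

The vectors $r_0,r_1,r_2$ are $A$-conjugate. Formula (3) gives $q_1=3/7$ and $q_2=90/133$. These equal $\delta_1$ and $\delta_2$, as Theorem 1 predicts.

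**Example 2.** The constant in (16) cannot be replaced by $4/3$. Let

$$A=\begin{pmatrix}4&18\\-6&9\end{pmatrix},\qquad b=0,\qquad x_0=\begin{pmatrix}-9\\26\end{pmatrix}.$$

Then $v^TAv=(2v_1+3v_2)^2\ge0$. The first GMRES iterate is $m_1=x_0-r_0/16=(-36,8)^T$, so

$$\frac{\|m_1\|^2}{\|x_0\|^2}=\frac{1360}{757}>\frac{16}9 .$$

The GMRES error grows, whereas the projected iterate $x_2=(-9,8)^T$ is much closer to the solution than $x_0$.

**Example 3.** Without monotonicity no bound such as (16) holds. Take $A=\begin{pmatrix}1&-t\\0&1\end{pmatrix}$ with $t>0$, $b=0$ and $x_0=(0,1)^T$. The first coordinate of $m_1$ is $t(2t^2+1)/(4t^2+1)\ge t/2$.

### 4.2. Application in Signal Recovery

The $\ell_1$-regularized least squares problem is treated in [3,8] through an equation of the form

$$F(x)=\min\{x,\,Hx-b\}=0,\qquad x\ge0, \tag{20}$$

with $H$ symmetric positive semidefinite. Multiplying $H$ and $b$ by a positive constant does not change the solutions, so we may assume that $\|H\|\le2$.

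**Corollary 1.** *Suppose that $\|H\|\le2$ and that (20) has a solution $\bar x$ with $\bar x+H\bar x-b>0$. Suppose also that the principal submatrix of $H$ on the support of $\bar x$ is nonsingular. Then Algorithm 1, with $\sigma>0$ and $\ell=n$, finds $\bar x$ exactly after finitely many evaluations, from every starting point.*

**Proof.** We have $F(x)=x-\max\{0,(I-H)x+b\}$. Since $\|I-H\|\le1$, this is the identity minus a nonexpansive map, and hence is monotone. By strict complementarity $F$ is affine near $\bar x$. Its Jacobian has the rows of $H$ on the support and the rows of $I$ elsewhere, so it is nonsingular. Apply Theorem 5(a). □

A related result for Anderson acceleration of the proximal point method [22] assumes that the trajectory remains in one affine piece. For Algorithm 1 this property is proved, at a nondegenerate solution.

### 4.3. Application to GMRES in Hilbert Space

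For ill-posed equations, small residuals do not imply small errors. Norm convergence of minimal residual methods is classical for self-adjoint semidefinite operators [23]. For other operators, the solution need not even belong to the closed Krylov space [24]. We show that monotonicity alone is enough for norm convergence.

**Corollary 2.** *Let $A$ be a bounded monotone linear operator on a real Hilbert space, and let $b$ lie in its range. Then the GMRES iterates converge in norm to the solution $x^*$ nearest to $x_0$.*

**Proof.** The proofs of Lemmas 1 and 3 and of Theorem 3(a) apply unchanged, with $\nu=\infty$ allowed. If $\nu$ is finite, then $m_\nu=x^*$. So let $\nu=\infty$, and let $\mathcal K$ be the closure of $\bigcup_kK_k$.

We first show that $e\in\mathcal K$. Since $\ker A=\ker A^*$, the vector $e$ lies in the closure of the range of $A$. For $t>0$, monotonicity gives $\|t(A+tI)^{-1}\|\le1$, and hence $\|t(A+tI)^{-1}A\|\le2t$. It follows that, as $t\to0$,

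$$(A+tI)^{-1}r_0=e-t(A+tI)^{-1}e\to e .$$

For small $\omega>0$ we have $\|I-\omega(A+tI)\|<1$. The Neumann series then shows that $(A+tI)^{-1}r_0\in\mathcal K$. Thus $e\in\mathcal K$, and

$$\|r_k\|\le\|A\|\operatorname{dist}(e,K_k)\to0 .$$

It follows that $r_0$, and therefore all of $\mathcal K$, lies in the closure of $\bigcup_kAK_k$. Since $r_k\perp AK_k$, we obtain $M_k\le\operatorname{dist}(e,AK_k)\to0$.

The errors $E_k=m_k-x^*$ are bounded by (16) and lie in $\mathcal K\subseteq(\ker A)^\perp$. They also satisfy $AE_k\to0$. Hence $E_k\to0$ weakly.

Extend $\hat a$ by zeros. Then (18) gives $|\langle v_i,E_k\rangle|\le\varepsilon_i+2\hat a_iM_k$ for every $i$. Therefore

$$\|E_k\|\le\Big(\sum_i\min\{|\langle v_i,E_k\rangle|,\varepsilon_i\}^2\Big)^{1/2}+2M_k .$$

The sum tends to zero by dominated convergence, and so does $M_k$. □

## 5. Conclusions

Conjugacy can be imposed on the steps of a hyperplane projection method, rather than on its search directions. On monotone linear systems it never conflicts with separation. It gives finite termination, residuals within a factor $1+\sigma\|A^+\|$ of those of GMRES, and a three-term recurrence for symmetric and shifted skew-symmetric matrices. The same analysis bounds the error of GMRES uniformly over all monotone matrices and proves its norm convergence in Hilbert space.

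The fast rates are proved for the trial points. For the projected iterates we prove only monotone convergence. General nonsymmetric systems require full memory in our analysis. The best constant in (16) lies in $(4/3,\sqrt3\,]$, and its exact value is left open, as is the behaviour of the method with noisy data or in finite precision.
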